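\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ml}[2]{\mathcal L(#1\to#2)}

\title{Minimax Quantile Bounds via Sections of the Success Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs, at full strength, of the four theorems in Esposito's
\emph{Minimax Quantile Bounds via Information Measures}. The substantial
simplification concerns the two-sided finite-sample theorem on low-rank
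matrix estimation under bounded-energy noise. We trap the minimax quantile
between two quantiles of a single Beta variable, the energy of the noise in
$r$ fixed rows. One volume comparison gives the lower bound, which dominates
both of the original converses. One union bound gives the upper bound. The
proof has explicit constants and uses no Steiner formula, two-point test,
Gamma-function estimate or Gaussian concentration. For the Neyman--Pearson
metaconverse, whose known proof is already nearly immediate, and for the two
exact-recovery theorems, we only shorten existing arguments.
\end{abstract}

\section{Introduction}

An estimator $\widehat\theta(X)$ of a parameter $\theta$ incurs a random
loss. Given a tolerated failure probability $\delta$, the minimax quantile
is the least level below which some estimator keeps this loss with
probability $1-\delta$, whatever the parameter \cite{MVS}. Esposito
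\cite{Esp} proves four theorems on this problem. The organising result is a
Neyman--Pearson metaconverse \cite[Theorem~3.1]{Esp}. It is followed by an
exactness statement for Maximal Leakage \cite[Theorem~4.1]{Esp} and by two
main finite-sample results, for a Gaussian block model
\cite[Theorem~4.2]{Esp} and for low-rank denoising \cite[Theorem~4.5]{Esp}.

Only the last of these has a proof that needs much machinery, and our main
purpose is to remove it. We fix the observation and measure the set of
parameters for which the estimator succeeds. This section of the success
event lies in a loss ball, which is all that the metaconverse uses. Under
noise uniform on a ball, the parameters compatible with the observation form
a second ball. The intersection of two balls has at most the volume of the
smaller one, and this fact captures the dependence on dimension and on
confidence together.

\subsection{Contributions}

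\begin{enumerate}
\item We prove the metaconverse directly from the definition of the inverse
Neyman--Pearson function (Theorem~\ref{thm:np}). This is the known argument
without its inversion step, as already sketched in the introduction of
\cite{Esp}. We do not claim an essentially simpler proof of this statement;
see Remark~\ref{rmk:minimal}. We obtain its $f$-divergence and R\'enyi forms
from one explicit test, without approximately optimal tests or limits
(Corollary~\ref{cor:div}).

\item We condense the proofs of the two exact-recovery theorems
(Theorems~\ref{thm:exact} and~\ref{thm:sbm}). The ideas there come from
\cite{Esp,VTGM}.

\item We give a different and elementary proof of a stronger form of the
low-rank theorem (Theorem~\ref{thm:lowrank}). To our knowledge, the only
earlier proof is the one in \cite{Esp}. The two compare as follows.
\end{enumerate}

\begin{center}\small
\begin{tabular}{p{2.7cm}p{7.3cm}p{4.3cm}}
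\toprule
Step & Proof in \cite{Esp} & Present proof\\
\midrule
Dimension term & Maximal Leakage converse, Steiner formula, intrinsic
volumes & Smaller of two balls\\
Confidence term & Le Cam's method, volume of a lens & Same inequality\\
Upper bound & Gaussian representation, expected operator norm, Gaussian
concentration, $\chi^2$ tail, two ranges of $\delta$ & One net and a union
bound\\
Explicit rate & Gamma-ratio bounds, Wendel's inequality, spherical-cap
estimates & Beta density and moments\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

\paragraph{Minimax quantiles and diffuse priors.}
Ma et al.\ \cite{MVS} developed the general theory of minimax quantiles.
Spreading a prior over a location family is a classical route to minimax
lower bounds. For quantiles in Gaussian models it appears in work of
Depersin and Lecu\'e \cite{DL} and of El Hanchi et al.\ \cite{EME}, the
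latter using Anderson's lemma \cite{And}. Our lower bound is an instance of
this method in which Anderson's lemma reduces to comparing two radii. The
subspace and the prior are those chosen in \cite{Esp}.

\paragraph{Testing metaconverses.}
Polyanskiy et al.\ \cite{PPV} used correct decoding as a binary test against
a product law. Xu and Raginsky \cite{XR} combined this test with small-ball
probabilities. Vazquez-Vilar et al.\ \cite{VTGM} proved tightness for
finitely many hypotheses, and we use their reference distribution. Bounds by
data processing are developed in \cite{CGZ}, and for $[0,1]$-valued tests in
\cite{GMS}.

\paragraph{Low-rank estimation.}
Our estimator and its least-squares inequality are standard and are also
used in \cite{Esp}. Covering arguments for low-rank matrices appear in
Cand\`es and Plan \cite{CP}, and the volumetric net is a textbook device
\cite[Chapter~4]{Ver}. We cover the contractions that act on the rows of the
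noise, so that the upper bound involves the same variable as the lower bound.

\section{Preliminaries}

\subsection{Minimax quantile risk}

The loss is $\ell=g\circ d$, where $d$ is a pseudo-metric on $\Theta$ and
$g:[0,\infty)\to[0,\infty)$ is non-decreasing. Losses and estimators are
measurable. Under $\theta$, the law of the whole sample $X$ belongs to a
class $\mathscr P_\theta$.

\begin{definition}[Minimax quantiles \cite{MVS}]
For $\delta\in(0,1)$, put
\begin{align*}
\cM(\delta)&:=\inf_{\widehat\theta}\sup_{\theta,\,P\in\mathscr P_\theta}
\inf\{\rho\ge0:P(\ell(\widehat\theta(X),\theta)>\rho)\le\delta\},\\
\cM_-(\delta)&:=\inf\Bigl\{\rho\ge0:\inf_{\widehat\theta}
\sup_{\theta,\,P\in\mathscr P_\theta}
P(\ell(\widehat\theta(X),\theta)>\rho)\le\delta\Bigr\}.
\end{align*}
\end{definition}

Every $\rho>\cM(\delta)$ belongs to the set defining $\cM_-(\delta)$, so
$\cM_-(\delta)\le\cM(\delta)$. The small-ball function of a prior $P_W$ is
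$L_W(\rho):=\sup_{\vartheta\in\Theta}P_W(\ell(\vartheta,W)<\rho)$.

\subsection{Information measures}

A test is a measurable function $\varphi$ with values in $[0,1]$. The
inverse Neyman--Pearson function is
\begin{equation}\label{eq:beta}
\beta_\circ(P,Q)^{-1}(u):=
\sup\{\E_P\varphi:\varphi\text{ a test},\ \E_Q\varphi\le u\}.
\end{equation}
Let $\mathsf D$ be an $f$-divergence or a R\'enyi divergence of order
$\alpha>1$. Write $\mathsf d(p\|u)$ for its value on Bernoulli laws with
means $p$ and $u$, and set
$\mathsf d^{-1}(a\|u):=\sup\{p\in[u,1]:\mathsf d(p\|u)\le a\}$. The
data-processing inequality \cite{GMS,vEH} states that every test satisfies
\begin{equation}\label{eq:dpi}
\mathsf d(\E_P\varphi\|\E_Q\varphi)\le\mathsf D(P\|Q).
\end{equation}
We need it only for Corollary~\ref{cor:div}. Finally, if $W$ has finite
support and $X$ has conditional densities $p_j$ with respect to a measure
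$\nu$, the Maximal Leakage \cite{IWK} is
$\ml WX:=\log\int\max_jp_j\dd\nu$.

\section{Main Results}

Draw $W$ from a prior $P_W$, and draw $X$ through a channel with
$P_{X|W=\theta}\in\mathscr P_\theta$. Below, $Q_X$ ranges over all laws on
the sample space. The proofs for this section are in
Appendix~\ref{app:proofs}.

\begin{theorem}[{\cite[Theorem~3.1]{Esp}}]\label{thm:np}
Let $\rho>0$ and
$s:=\inf_{Q_X}\beta_\circ(P_{WX},P_WQ_X)^{-1}(L_W(\rho))$. Every estimator
satisfies
\[
P_{WX}(\ell(\widehat\theta(X),W)\ge\rho)\ge1-s.
\]
If $\delta\in(0,1)$ and $s<1-\delta$, then
$\cM(\delta)\ge\cM_-(\delta)\ge\rho$.
\end{theorem}

\begin{corollary}\label{cor:div}
Both conclusions remain true with $s$ replaced by
\[
\inf_{Q_X}\mathsf d^{-1}\bigl(\mathsf D(P_{WX}\|P_WQ_X)\,\big\|\,L_W(\rho)\bigr).
\]
\end{corollary}

\begin{remark}\label{rmk:minimal}
The only estimate behind the probability bound in Theorem~\ref{thm:np} is
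that success has probability at most $L_W(\rho)$ when $X$ is independent of
$W$. Since $\beta_\circ(P,P)^{-1}(u)=u$, this estimate is itself a special
case of the theorem. There is thus no auxiliary result left to eliminate.
\end{remark}

\section{Applications}

\subsection{Exact Recovery and Maximal Leakage}

\begin{theorem}[{\cite[Theorem~4.1]{Esp}}]\label{thm:exact}
Let $W$ be uniform on $\{\theta_1,\dots,\theta_N\}$, with observation laws
$P_1,\dots,P_N$, and assume the packing condition $L_W(\rho)=1/N$. Then the
maximum a posteriori (MAP) rule satisfies
\[
P_{WX}(\widehat\theta_{\rm MAP}=W)
=\inf_{Q_X}\beta_\circ(P_{WX},P_WQ_X)^{-1}(1/N)=e^{\ml WX}/N.
\]
If this rule is an equaliser, meaning that
$P_j(\widehat\theta_{\rm MAP}=\theta_j)$ does not depend on $j$, then the
common value is also
$1-\inf_{\widehat\theta}\max_jP_j(\ell(\widehat\theta,\theta_j)\ge\rho)$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

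\subsection{Exact Recovery: Gaussian weighted stochastic block model}

Let $n=2m\ge4$, and let $\Theta_n$ consist of the vectors $z\in\{\pm1\}^n$
with zero sum, taken up to global sign. We observe
$A_{ab}=\mu+\varsigma(\lambda z_az_b+Z_{ab})$ for $a<b$, where
$\lambda,\varsigma>0$ and the $Z_{ab}$ are independent standard normals. Let
$\mathcal R_n^\star$ be the minimax probability of not recovering the
partition. For independent standard normals $G,\xi_1,\dots,\xi_n$, with tail
function $\overline\Phi$, put
\begin{gather*}
\Xi:=\max_{a\le m}\xi_a+\max_{a>m}\xi_a-\frac{2G}{\sqrt{n-2}},\qquad
\vartheta_n:=\frac{(n-1)\lambda}{\sqrt{n-2}},\qquad
\varepsilon_{n,L}(t):=\frac{2(2L-1)(\lambda+t)}{\sqrt{n-2}},\\
r_n(t):=n(n-1)\overline\Phi(t),\qquad
B_{n,L}:=\sum_{j=L+1}^{\lfloor m/2\rfloor}\binom mj^2
\overline\Phi\bigl(2\lambda\sqrt{j(m-j)}\bigr).
\end{gather*}

\begin{theorem}[{\cite[Theorem~4.2]{Esp}}]\label{thm:sbm}
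We have $\mathcal R_n^\star=1-e^{\ml WA}/|\Theta_n|$ for $W$ uniform on
$\Theta_n$. For all integers $1\le L\le\lfloor m/2\rfloor$ and all $t>0$,
\[
\Pp\bigl(\Xi\ge2\vartheta_n+\varepsilon_{n,1}(t)\bigr)-r_n(t)
\le\mathcal R_n^\star\le
\Pp\bigl(\Xi\ge2\vartheta_n-\varepsilon_{n,L}(t)\bigr)+r_n(t)+B_{n,L}.
\]
\end{theorem}

\begin{proof}
We follow the comparison of cuts and degrees in \cite{Esp}. Likelihood ties
have probability zero and vertex permutations act transitively on
$\Theta_n$, so the MAP rule is an equaliser. Theorem~\ref{thm:exact}, with
zero--one loss, gives the identity. It also shows that $\mathcal R_n^\star$
is the MAP error probability when the communities are $\{a\le m\}$ and
$\{a>m\}$.

Under this labelling $z$, the weights
$Y_{ab}=Y_{ba}:=z_az_b(A_{ab}-\mu)/\varsigma$, $a<b$, are independent
$\mathcal N(\lambda,1)$ variables. Each competitor flips a set $F$ with $j$
vertices in each community, where $1\le j\le\lfloor m/2\rfloor$. Its
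log-likelihood ratio against $z$ is $-2\lambda T_F$, with
$T_F:=\sum_{a\in F,\,b\notin F}Y_{ab}$. Thus
$\mathcal R_n^\star=\Pp(\min_FT_F\le0)$.

The degrees $D_a:=\sum_{b\ne a}Y_{ab}$ have the same joint law as
$(n-1)\lambda+G-\sqrt{n-2}\,\xi_a$, because the means and covariances agree.
Hence
\[
H:=\min_{a\le m}D_a+\min_{a>m}D_a
\overset{\rm d}=\sqrt{n-2}\,(2\vartheta_n-\Xi).
\]
Outside an event of probability at most $r_n(t)$, all
$|Y_{ab}|\le\lambda+t$, and therefore
\[
\Bigl|T_F-\sum_{a\in F}D_a\Bigr|\le2j(2j-1)(\lambda+t)
\quad\text{for every }F.
\]
In that case $H\le-2(\lambda+t)$ forces $T_F\le0$ for the pair attaining
$H$, which gives the lower bound. Also, since $jH\le\sum_{a\in F}D_a$, any
$T_F\le0$ with $j\le L$ forces $H\le2(2L-1)(\lambda+t)$. For each $j>L$
there are $\binom mj^2$ sets $F$, and $T_F$ has $4j(m-j)$ terms. These sets
contribute at most $B_{n,L}$, which gives the upper bound.
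\end{proof}

\subsection{Continuous Estimation: Low-rank denoising}

This subsection uses only the definitions of $\cM$ and $\cM_-$. Transposing
if necessary, assume $1\le r\le d_1\le d_2$. For $\sigma>0$, put
\[
D:=d_1d_2,\qquad k:=rd_2,\qquad s_r:=r(d_1+d_2-r),\qquad
\tau:=\sigma\sqrt{D+2},
\]
so that $k\le s_r\le2k$. Write $\|\cdot\|$ for the Frobenius norm. We observe
\[
Y=M+\tau U,
\]
where $M\in\R^{d_1\times d_2}$ has rank at most $r$ and $U$ is uniform on
the unit Frobenius ball. The loss is $\|\widehat M-M\|^2/D$. Let $\kappa_j$
be the volume of the unit ball of $\R^j$. A zero-dimensional space has
volume $\kappa_0=1$. For $\delta<1/2$, define $q_{D,\delta}>0$ by
$\Pp(U_{11}\ge q_{D,\delta})=\delta$.

Let $S$ be the $k$-dimensional space of matrices that vanish outside the
first $r$ rows, and let $\Pi$ be the orthogonal projection onto $S$. Every
element of $S$ has rank at most $r$. The variable that governs the problem is
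\[
B:=\|\Pi U\|^2.
\]
The density of $\Pi U$ on the unit ball of $S$ is
$(\kappa_{D-k}/\kappa_D)(1-\|u\|^2)^{(D-k)/2}$. By polar coordinates, $B$
has the Beta density proportional to
\begin{equation}\label{eq:density}
v^{k/2-1}(1-v)^{(D-k)/2},\qquad0<v<1.
\end{equation}
For $\delta\in(0,1)$, define $b(\delta)\in(0,1)$ by
$\Pp(B>b(\delta))=\delta$.

\begin{lemma}\label{lem:beta}
With $x:=\log(1/\delta)$,
\[
b(\delta)\le\frac{e(k+2x)}{D+2}\quad(0<\delta<1),\qquad
b(\delta)\ge\frac1{10}\min\Bigl\{\frac{2k+x}D,1\Bigr\}
\quad(0<\delta\le\tfrac14).
\]
\end{lemma}

\begin{proof}
For $p=\lceil x\rceil$, the Beta moments give
\[
\E B^p=\prod_{j=0}^{p-1}\frac{k+2j}{D+2+2j}
\le\Bigl(\frac{k+2x}{D+2}\Bigr)^p.
\]
Markov's inequality and $e^{-p}\le\delta$ prove the upper bound.

Now let $\delta\le1/4$ and write $b=b(\delta)$. If $k=1$, then $D=1$ and
$b=(1-\delta)^2>1/10$. Suppose that $k\ge2$. The density \eqref{eq:density}
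is non-decreasing on $(0,(k-2)/D)$, so the lower half of this interval has
probability at most $1/2$. Hence $(k-2)/D\le2b$.

Moreover, $B$ is at least the sum of two squared entries of $U$. By
\eqref{eq:density} with $2$ in place of $k$, that sum has tail
$(1-v)^{D/2}$. Thus $\delta\ge(1-b)^{D/2}$, and
\[
b\ge1-e^{-2x/D}\ge\frac{2x}{D+2x}\ge\frac23\min\{x/D,1\}.
\]
Since $x\ge\log4>4/3$, we have $2k+x\le2(k-2)+4x$. Therefore
$\min\{(2k+x)/D,1\}\le4b+6b$.
\end{proof}

\begin{theorem}\label{thm:lowrank}
For every $\delta\in(0,1)$,
\begin{equation}\label{eq:sandwich}
\frac{\tau^2}D\,b(\delta)\le\cM_-(\delta)\le\cM(\delta)
\le\frac{32\tau^2}D\,b(5^{-k}\delta).
\end{equation}
Consequently, for $\delta<1/2$,
\begin{equation}\label{eq:twoterms}
\cM_-(\delta)\ge\frac{\tau^2}D\max\Bigl\{
\Bigl(\frac{(1-\delta)\kappa_D}{\kappa_k\kappa_{D-k}}\Bigr)^{2/k},\
q_{D,\delta}^2\Bigr\},
\end{equation}
and, for $\delta\le1/4$,
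\begin{equation}\label{eq:rate}
\frac{\sigma^2}{10}\min\Bigl\{\frac{s_r+\log(1/\delta)}D,1\Bigr\}
\le\cM_-(\delta)\le\cM(\delta)\le
384\,\sigma^2\min\Bigl\{\frac{s_r+\log(1/\delta)}D,1\Bigr\}.
\end{equation}
\end{theorem}

Inequalities \eqref{eq:twoterms} and \eqref{eq:rate} contain all of
\cite[Theorem~4.5]{Esp}, where the constants are unspecified and the upper
bound has $\log(2/\delta)$.

\begin{proof}
\emph{Lower bound.} Fix an estimator $\widehat M$ and $t\ge0$, and let
$p:=\inf_MP_M(\|\widehat M-M\|\le t)$. Integrate the success probability
over the ball of radius $R$ in $S$. Fubini's theorem gives
\[
p\,\kappa_kR^k\,\kappa_D\tau^D\le\int\operatorname{Vol}_k
\bigl\{w\in S:\|w\|\le R,\ \|y-w\|\le\tau,\
\|\widehat M(y)-w\|\le t\bigr\}\dd y.
\]
Write $y=u+z$ with $u\in S$ and $z\in S^\perp$. The set in braces is empty
unless $\|u\|\le R+\tau$ and $\|z\|\le\tau$. It lies in two balls of $S$:
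one of radius $h(z):=\sqrt{\tau^2-\|z\|^2}$ about $u$, and one of radius $t$
about $\Pi\widehat M(y)$. The integral is therefore at most
\begin{equation}\label{eq:sections}
\kappa_k(R+\tau)^k\int_{\|z\|\le\tau}\kappa_k\min\{t,h(z)\}^k\dd z
=\kappa_k(R+\tau)^k\,\kappa_D\tau^D\,\Pp(\tau^2B\le t^2).
\end{equation}
The equality holds because the integrand is the volume of the section at $z$
of $\{A:\|A\|\le\tau,\ \|\Pi A\|\le t\}$. Letting $R\to\infty$ gives
$1-p\ge\Pp(\tau^2B>t^2)$. The right side does not depend on the estimator,
and it exceeds $\delta$ whenever $t^2<\tau^2b(\delta)$. This proves the
first inequality in \eqref{eq:sandwich}.

\emph{Upper bound.} Let $\widehat M$ be the matrix of rank at most $r$
nearest to $Y$. It is unique and continuous in $Y$ outside a closed null
set, on which we set it to zero. Put $\Delta:=\widehat M-M$, and let $J$ be
the orthogonal projection onto the column space of $\Delta$. Expanding
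$\|Y-\widehat M\|^2\le\|Y-M\|^2$ gives
$\|\Delta\|^2\le2\tau\langle JU,\Delta\rangle$, so
$\|\Delta\|\le2\tau\|JU\|$.

Let $\mathcal K$ be the operator-norm unit ball of $\R^{r\times d_1}$, and
put $Z:=\max_{V\in\mathcal K}\|VU\|$. An orthonormal basis of the range of
$J$ has at most $2r$ vectors. Use them as the rows of two matrices
$V_1,V_2\in\mathcal K$, padding with zero rows. Then
$\|JU\|^2=\|V_1U\|^2+\|V_2U\|^2\le2Z^2$.

Choose a maximal $\frac12$-separated set $\mathcal V\subset\mathcal K$ in
operator norm. The open balls of radius $\frac14$ about its points are
disjoint and lie in $\frac54\mathcal K$, so
$|\mathcal V|\le5^{rd_1}\le5^k$. Maximality gives
$Z\le\max_{V\in\mathcal V}\|VU\|+Z/2$. Hence
\[
\|\Delta\|^2\le8\tau^2Z^2\le32\tau^2\max_{V\in\mathcal V}\|VU\|^2.
\]
For fixed $V\in\mathcal K$, choose $O\in\R^{r\times d_1}$ with orthonormal
rows whose span contains the rows of $V$. Then $\|VU\|^2\le\|OU\|^2$, and
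$\|OU\|^2$ has the law of $B$ by rotation invariance. A union bound yields,
for every $M$ and $v\ge0$,
\[
P_M(\|\Delta\|^2>32\tau^2v)\le5^k\,\Pp(B>v).
\]
Taking $v=b(5^{-k}\delta)$ completes \eqref{eq:sandwich}.

\emph{Consequences.} The density of $\Pi U$ is at most
$\kappa_{D-k}/\kappa_D$, so
\[
1-\delta=\Pp(B\le b(\delta))
\le\frac{\kappa_k\kappa_{D-k}}{\kappa_D}\,b(\delta)^{k/2}.
\]
Also $B\ge U_{11}^2$, so $b(\delta)\ge q_{D,\delta}^2$. These two facts give
\eqref{eq:twoterms}. The lower bound in \eqref{eq:rate} follows from
Lemma~\ref{lem:beta}, since $2k\ge s_r$ and $\tau^2/D\ge\sigma^2$. As
$e(1+2\log5)<12$ and $k\le s_r$, the same lemma gives
\[
b(5^{-k}\delta)\le
\min\Bigl\{\frac{12(s_r+\log(1/\delta))}{D+2},1\Bigr\}.
\]
Multiplying by $32\sigma^2(D+2)/D$ and using $(D+2)/D\le3$ in the second
term proves the upper bound in \eqref{eq:rate}.
\end{proof}

\begin{remark}
Replacing $\min\{t,h(z)\}$ by $t$ in \eqref{eq:sections} gives
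$p\le(\kappa_k\kappa_{D-k}/\kappa_D)(t/\tau)^k$. This is exactly the
diffuse-prior limit of the Maximal Leakage bound in \cite{Esp}. That
relaxation loses the $\log(1/\delta)$ term, which then has to be restored by
a two-point argument. Keeping the minimum makes the second converse
unnecessary.
\end{remark}

\section{Conclusion}

The metaconverse and the low-rank lower bound both come from measuring the
success event at a fixed observation. In the low-rank model, doing this
directly is easier and sharper than passing to an information measure, and
it identifies the variable that also controls the least-squares estimator.
We have not optimised the constants $32$ and $5$ in \eqref{eq:sandwich}, and
the argument does not determine the exact minimax quantile for $r<d_1$.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $A:=\{(w,x):\ell(\widehat\theta(x),w)<\rho\}$. Its section at each $x$
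has prior mass at most $L_W(\rho)$, so $P_WQ_X(A)\le L_W(\rho)$ for every
$Q_X$. Taking $\varphi=\mathbf 1_A$ in \eqref{eq:beta} gives
$P_{WX}(A)\le s$.

A supremum dominates an average. Hence, for each $\rho'<\rho$, every
estimator has worst-case probability at least $1-s$ of a loss above $\rho'$.
If $1-s>\delta$, this gives $\cM_-(\delta)\ge\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
Fix $Q_X$ and put $u:=L_W(\rho)$. Since $P_WQ_X(A)\le u\le1$, there is a
$c\in[0,1]$ for which $\varphi:=\mathbf 1_A+c\mathbf 1_{A^c}$ has mean
exactly $u$ under $P_WQ_X$. Its mean $p$ under $P_{WX}$ is at least
$P_{WX}(A)$, and \eqref{eq:dpi} gives
$\mathsf d(p\|u)\le a:=\mathsf D(P_{WX}\|P_WQ_X)$. As
$\mathsf d(u\|u)=0$, the number $\max\{p,u\}$ lies in the set defining
$\mathsf d^{-1}(a\|u)$. Thus $P_{WX}(A)\le\mathsf d^{-1}(a\|u)$. Take the
infimum over $Q_X$ and pass to quantiles as above.
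\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $L_W(\rho)=1/N$ and $g$ is non-decreasing,
$\ell(\theta_i,\theta_j)<\rho$ holds exactly when $i=j$. Put
$\Lambda:=\int\max_jp_j\dd\nu=e^{\ml WX}$. The MAP rule has average success
probability $\Lambda/N$, so $\Lambda/N\le s$ by Theorem~\ref{thm:np}.
Following \cite{VTGM}, let $Q_X$ have density $\max_jp_j/\Lambda$. Then
$P_{WX}\le\Lambda P_WQ_X$ as measures, and \eqref{eq:beta} gives
$s\le\Lambda/N$. Finally, the worst-case success probability of any
estimator is at most $s$, and an equalising MAP rule attains this value.
\end{proof}

\end{document}
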